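\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}

\title{A Note on the Maximal Premium of Peeking Ahead in Optimal Liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much a risk-neutral investor, who liquidates a position under temporary price impact, can gain from receiving her information $\Delta$ time units in advance. Trading costs are proportional to the $p$-th power of the trading rate, and we maximize the gain over all price processes with values in a given bounded interval. For linear impact ($p=2$) we compute the supremum exactly, for every $\Delta$. It has order $\Delta\log(1/\Delta)$ as $\Delta\downarrow0$, whereas bounded martingales give $O(\Delta)$. For concave impact ($1<p<2$) the supremum is asymptotic to an explicit constant times $\Delta\log^{q/2}(1/\Delta)$, where $q=p/(p-1)$. In both cases the lower bound comes from prices which take only two values. For convex impact ($p>2$) we show that the order is $\Delta^{q/2}$.
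\\
\\
\textbf{Keywords: }Optimal Liquidation, Price Impact, Insider Information, Prophet Inequality
\end{abstract}

\maketitle

\section{Preliminaries and the General Result}
\noindent
Fix a horizon $T<\infty$, an initial position $\Phi_0\in\mathbb R$ and constants $\Lambda>0$, $p>1$. Put $q:=p/(p-1)$. Let $(\Omega,\F,(\F_t)_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, and set $\F_t:=\F_T$ for $t>T$. The price is an adapted RCLL process $S$ with $\E\int_0^T|S_t|^qdt<\infty$.

Trading at the rate $\phi_t$ costs $\frac{\Lambda}{p}|\phi_t|^p$ per unit of time. The choice $p=2$ is the linear impact of \cite{AC}, and $p=3/2$ is square-root impact. For $\Delta\in[0,T]$, an investor who peeks $\Delta$ time units ahead chooses her strategy from the set $\mathcal A^\Delta$ of all $(\F_{t+\Delta})$-progressively measurable processes $\phi$ with
$$\E\int_0^T|\phi_t|^pdt<\infty\quad\mbox{and}\quad\Phi_0+\int_0^T\phi_tdt=0.$$
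Her value is
$$v(\Delta):=\sup_{\phi\in\mathcal A^\Delta}J(\phi),\qquad J(\phi):=\E\left[-\int_0^T\phi_tS_tdt-\frac\Lambda p\int_0^T|\phi_t|^pdt\right].$$
By Young's inequality, the moment condition excludes only strategies with $J=-\infty$. The \emph{premium of peeking ahead} is
$$\Pi(\Delta):=v(\Delta)-v(0).$$

For $p=2$, Dolinsky and Greenstein \cite{DG} solved the liquidation problem for a general price and filtration. (Their wealth contains the additional term $-\Phi_0S_0$, which cancels in $\Pi$.) They then treated peeking ahead in two models, martingales and fractional Brownian motion. We ask how large the premium can be when the model is arbitrary. Some normalization is needed, so we fix $m\in\mathbb R$, $\sigma>0$ and define
$$\Pi^*(\Delta):=\sup\big\{\Pi(\Delta):\ m-\sigma\le S\le m+\sigma\big\}.$$
The supremum runs over all filtered probability spaces and all prices as above.

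\begin{thm}\label{main}
Fix $T,\Lambda,\sigma>0$ and $m,\Phi_0\in\mathbb R$.
\begin{itemize}
\item[(i)] If $p=2$, then for every $\Delta\in(0,T]$
$$\Pi^*(\Delta)=\frac{\sigma^2}{\Lambda}\left(\frac\Delta4\log\frac{2T-\Delta}{\Delta}+\frac{\Delta^3}{6T^2}\right).$$
\item[(ii)] If $1<p<2$, then
$$\lim_{\Delta\downarrow0}\frac{\Pi^*(\Delta)}{\Delta\log^{q/2}(T/\Delta)}=\frac{\Gamma\left(\frac{q+1}2\right)}{q\sqrt\pi}\,\frac{\sigma^q}{\Lambda^{q-1}}.$$
\item[(iii)] If $p>2$, then
$$0<\liminf_{\Delta\downarrow0}\frac{\Pi^*(\Delta)}{\Delta^{q/2}}\le\limsup_{\Delta\downarrow0}\frac{\Pi^*(\Delta)}{\Delta^{q/2}}<\infty.$$
\end{itemize}
Statements (i) and (ii) remain true if the supremum is restricted to prices with the two values $m\pm\sigma$.
\end{thm}

Besides \cite{DG}, the closest work is \cite{BDR}, which solves the peek-ahead problem with linear impact for an exponential utility maximizer in the Bachelier model. The certainty equivalent found there has order $\Delta$. The recent paper \cite{Sm} treats a stationary quadratic problem with no deadline, and expresses the loss relative to full foresight of the signal as a mean square forecast error. These papers evaluate foresight within a given model. We are not aware of an earlier sharp bound on the premium over all bounded prices, for any $p$.

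Theorem \ref{main} is an additive prophet inequality, in the spirit of the inequalities of Hill and Kertz \cite{HK} for stopping bounded, arbitrarily dependent sequences. Logarithmic gaps which accumulate over the time scales before a deadline are known in online allocation with independent requests, where the benchmark is full hindsight (see \cite{Lu,Br}). For $p\neq2$ we start from the known duality between trading rates and martingale shadow prices (see \cite{GR}, and \cite{DG} for $p=2$). We prove the version that we need.

Let us make a few observations before turning to the proofs. First, for $p\le2$ the premium of a bounded martingale is $O(\Delta)$, and for $p=2$ so is the premium of fractional Brownian motion (Example \ref{ex} and Remark \ref{last}). Thus the rate in the models of \cite{DG} does not extend to all bounded prices, and Theorem \ref{main} says exactly by how much it fails.

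Next, the power of the logarithm depends on the impact. For square-root impact,
$$\Pi^*(\Delta)\sim\frac{\sigma^3}{3\sqrt\pi\Lambda^2}\,\Delta\log^{3/2}(T/\Delta).$$
The reason is that the marginal execution price $N$ of the uninformed investor is a martingale which need not be bounded, even though $S$ is. On the clock $\log\frac{T}{T-t}$ it can diffuse, with long-run variance rate at most $\sigma^2/2$. For $p<2$ the premium is, to leading order, $\Delta$ times a multiple of $\E|N_{T-\Delta}-m|^q$. This explains the Gaussian moment in (ii).

We prove (i) in Section 2, and (ii)--(iii) in Section 3.

\section{The Case of Linear Price Impact}
In this section $p=2$ and $\Delta\in(0,T]$. Introduce the weight
$$\rho(t):=\begin{cases}t^2/T^2,&0\le t<\Delta,\\[2pt] \dfrac{\Delta}{2(T-t)+\Delta},&\Delta\le t\le T.\end{cases}$$
It is right continuous, and it is nondecreasing because $\Delta(2T-\Delta)\le T^2$. The next result does not require $S$ to be bounded.

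\begin{thm}\label{lin}
If $\E\int_0^TS_t^2dt<\infty$, then
\begin{equation}\label{var}
\Pi(\Delta)\le\frac1{2\Lambda}\int_0^T\rho(t)\operatorname{Var}(S_t)\,dt.
\end{equation}
Equality holds whenever $\rho(t)(S_t-\E S_t)$, $t\in[0,T]$, is a martingale.
\end{thm}

\begin{proof}
We argue in three steps.

\noindent\textbf{Step I:} We derive a formula for the premium. Put
$$M_t:=\E\left[\int_0^TS_udu\,\Big|\,\F_t\right],\qquad\tilde N_t:=\int_0^t\frac{dM_u}{T-u},\qquad\mu(t):=\E M_t^2.$$
Theorem 1.1 of \cite{DG}, which allows a nontrivial $\F_0$, states that
$$v(0)=-\frac{\Phi_0^2\Lambda}{2T}+\frac{\Phi_0\E M_0}T+\frac1{2\Lambda}\E\int_0^T\left(S_t-\frac{M_0}T-\tilde N_t\right)^2dt.$$
Equation (1.7) there states that $\E\int_0^TS_t\tilde N_tdt=\E\int_0^T\tilde N_t^2dt<\infty$. By the It\^o isometry, the last expectation in the display therefore equals
$$\E\int_0^TS_t^2dt-\frac{\mu(0)}T-\int_{(0,T)}\frac{d\mu(u)}{T-u}.$$
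The same formulas give $v(\Delta)$, with $M_{(t+\Delta)\wedge T}$ in place of $M_t$. Since $M_T$ is $\F_{T-}$-measurable, $\mu$ has no jump at $T$. Subtracting, and using the Fubini theorem, we obtain
\begin{equation}\label{prem}
2\Lambda\Pi(\Delta)=\int_{(0,T)}a(u)\,d\mu(u)=\int_0^Ta'(t)\,\E(M_T-M_t)^2dt,
\end{equation}
where
$$a(t):=\frac1{T-t}-\frac1{T-t+t\wedge\Delta}.$$
The function $a$ is continuous and piecewise smooth, with $a(0)=0$ and $a(T-)=\infty$. For $t\neq\Delta$ a direct computation gives
\begin{equation}\label{aprop}
0\le a(t)\le\frac1{T-t},\qquad0<a'(t)\le\frac1{(T-t)^2},\qquad\frac{a(t)^2}{a'(t)}=\rho(t).
\end{equation}

\noindent\textbf{Step II:} We complete a square. The right-hand side of (\ref{prem}) does not change when we subtract $\E S_t$ from $S_t$, and from now on path regularity is not used. So assume that $\E S_t=0$. Let
$$R_t:=M_t-\int_0^tS_udu=\E\left[\int_t^TS_udu\,\Big|\,\F_t\right].$$
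Then
$$\E(M_T-M_t)^2=\E\left(\int_t^TS_udu\right)^2-\E R_t^2=2\int_t^T\E[S_uR_u]du-\E R_t^2.$$
The Jensen and Hardy inequalities give $\E\int_0^TR_t^2(T-t)^{-2}dt\le4\E\int_0^TS_t^2dt$. By (\ref{aprop}) we may thus apply the Fubini theorem in (\ref{prem}), and we get
\begin{equation}\label{square}
2\Lambda\Pi(\Delta)=\E\int_0^T\left(2aSR-a'R^2\right)dt=\E\int_0^T\rho S^2dt-\E\int_0^Ta'\left(R-\frac a{a'}S\right)^2dt.
\end{equation}
This proves (\ref{var}).

\noindent\textbf{Step III:} If $t>0$ and $\rho S$ is a martingale on $[t,T]$, then
\begin{equation}\label{eq}
R_t=\rho(t)S_t\int_t^T\frac{a'(u)}{a(u)^2}du=\frac{\rho(t)}{a(t)}S_t=\frac{a(t)}{a'(t)}S_t\qquad(t\ne\Delta).
\end{equation}
When this holds for all $t>0$, the last term in (\ref{square}) vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We may take $m=0$. The upper bound follows from (\ref{var}), since $\operatorname{Var}(S_t)\le\sigma^2$ and
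$$\int_0^T\rho(t)dt=\frac{\Delta^3}{3T^2}+\frac\Delta2\log\frac{2T-\Delta}\Delta.$$
For the lower bound let $P$ be a Poisson process with rate one, let $\xi_0$ be an independent symmetric sign, and put $\xi_s:=\xi_0(-1)^{P_s}$. Then $e^{2s}\xi_s$ is a martingale. For $\varepsilon\in(0,\Delta)$ define
$$S_t:=\sigma\,\xi_{\frac12\log(\rho(t\vee\varepsilon)/\rho(\varepsilon))},\qquad t\in[0,T],$$
with its augmented natural filtration. The process $\rho S$ is a martingale on $[\varepsilon,T]$, so (\ref{eq}) holds there. On $[0,\varepsilon]$ the last integrand in (\ref{square}) is at most $2a'R^2+2\rho S^2\le4\sigma^2$. Hence $2\Lambda\Pi(\Delta)\ge\sigma^2(\int_0^T\rho\,dt-4\varepsilon)$, and we let $\varepsilon\downarrow0$.
\end{proof}

The following example compares Theorem \ref{lin} with the two models of \cite{DG}.

\begin{exm}\label{ex}
If $S$ is a square integrable martingale, then $dM_t=(T-t)dS_t$. Since $a(t)(T-t)^2\le\Delta$, formula (\ref{prem}) gives $2\Lambda\Pi(\Delta)\le\Delta\,\E(S_T-S_0)^2$.

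If $S$ is a fractional Brownian motion with Hurst parameter $H\in(0,1)$, then
$$\E(M_T-M_t)^2\le\E\left(\int_t^T(S_u-S_t)du\right)^2\le(T-t)^{2+2H}.$$
Moreover $a'(t)\le2\Delta(T-t)^{-3}$ for $t>\Delta$. So (\ref{prem})--(\ref{aprop}) give $2\Lambda\Pi(\Delta)\le(1+1/H)T^{2H}\Delta$.

Now take a Brownian motion $W$ and put $S_0:=0$ and $S_t:=W_{\rho(t)^2t^{2H}}/\rho(t)$ for $t>0$, with the augmented natural filtration. This Gaussian process, which depends on $\Delta$, is RCLL (at zero by the law of the iterated logarithm). It has the same one-dimensional distributions as fractional Brownian motion, and $\rho S$ is a martingale. Hence it has the largest premium among all prices with these distributions, namely
$$\frac1{2\Lambda}\int_0^T\rho(t)t^{2H}dt\sim\frac{T^{2H}}{4\Lambda}\Delta\log(T/\Delta),\qquad\Delta\downarrow0.$$
\end{exm}

\begin{remark}
For $\Delta=T$ the bound has a pathwise form. Let $X_t:=\int_0^t(S_u-m)du$ and hold $(1-t/T)(\Phi_0-X_t/\Lambda)$ shares at time $t$. On every path, this strategy earns exactly
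$$\frac1{2\Lambda}\int_0^T\frac{t^2}{T^2}(S_t-m)^2dt$$
less than the best strategy in hindsight. Indeed, the difference does not depend on $\Phi_0$, and we may take $m=\Phi_0=0$. The best profit in hindsight is $\frac1{2\Lambda}(\int_0^TS^2dt-X_T^2/T)$. Our profit is $\frac1{2\Lambda}\int_0^T(S^2-(X+tS)^2/T^2)dt$, and $(X+tS)^2=(tX^2)'+t^2S^2$. Together with Theorem \ref{main}(i), this shows that the minimax regret of nonanticipating liquidation, over RCLL paths in $[m-\sigma,m+\sigma]$, equals $\sigma^2T/(6\Lambda)$.
\end{remark}

\section{The Case of Nonlinear Price Impact}
In this section $p\neq2$. Measure time in units of $T$, the price $S-m$ in units of $\sigma$, and the trading rate in units of $(\sigma/\Lambda)^{q-1}$. This divides the premium by $T\sigma^q\Lambda^{1-q}$ and rescales $\Phi_0$. So we assume that
$$T=\Lambda=1,\qquad|S|\le1.$$
The letter $C$ denotes finite constants which depend only on $p$, $\Phi_0$ and the exponent $r$, where one appears. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over prices and filtrations.

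It is convenient to allow prices which are RCLL on $[0,1)$ only. This does not change $\Pi^*$, nor its two-valued version. Indeed, the strategies which do at least as well as $\phi\equiv-\Phi_0$ have $L^p(dt\otimes\mathbb P)$ norm at most $C$. So by H\"older's inequality the premium of $(S_{t\wedge b})_{0\le t\le1}$ tends to that of $S$ as $b\uparrow1$.

Put $\ell(t):=-\log(1-t)$, $G(y):=|y|^q/q$ and $g:=G'$. Define the nonnegative functions
$$D(y,h):=G(y+h)-G(y)-g(y)h,\qquad\Theta(z,y):=\frac{|z|^p}p+G(y)-zy.$$
Note that $\Theta(g(y),y+h)=D(y,h)$. If $q>2$ then $g^{-1}$ is $(p-1)$-H\"older, and if $q<2$ then $g$ is $(q-1)$-H\"older. Therefore
\begin{equation}\label{holder}
\Theta(z,y)\le C|z-g(y)|^p\quad\mbox{if }q>2,\qquad\qquad D(y,h)\le C|h|^q\quad\mbox{if }q<2.
\end{equation}
Let $\psi\in\mathcal A^\Delta$ and let $U$ be a bounded RCLL $(\F_{t+\Delta})$-martingale. Then $\E\int_0^1\psi_tU_tdt=\E[U_1\int_0^1\psi_tdt]=-\Phi_0\E U_0$, and so
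\begin{equation}\label{dual}
J(\psi)=\Phi_0\E U_0+\E\int_0^1G(U_t-S_t)dt-\E\int_0^1\Theta(\psi_t,U_t-S_t)dt.
\end{equation}

\subsection{The Marginal Price}
We first show that the marginal execution price of the uninformed investor has bounded increments on the clock $\ell$.

\begin{lem}\label{marg}
There is a unique optimal $\phi\in\mathcal A^0$. It has the form $\phi=g(N-S)$, $dt\otimes\mathbb P$-a.e., for an RCLL martingale $(N_t)_{0\le t<1}$. Put
$$\Phi_t:=\Phi_0+\int_0^t\phi_udu,\qquad x_t:=g^{-1}\left(-\frac{\Phi_t}{1-t}\right),\qquad Y_t:=N_t-x_t.$$
Then for $0\le s\le t<1$ and $r\ge0$,
\begin{equation}\label{bounds}
|Y_t|\le C,\qquad|N_t-N_s|\le C\big(1+\ell(t)-\ell(s)\big),\qquad\E|N_t|^r\le C\big(1+\ell(t)\big)^{r/2}.
\end{equation}
Conversely, if $N$ is an RCLL martingale with $|N_t|\le C(1+\ell(t))$ and $g(N-S)\in\mathcal A^0$, then $g(N-S)$ is optimal.
\end{lem}

\begin{proof}
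The converse follows from (\ref{dual}) with $U_t=N_{t\wedge b}$, by letting $b\uparrow1$. We prove the rest in three steps.

\noindent\textbf{Step I:} The functional $-J$ is strictly convex, continuous and coercive on the closed affine subspace $\mathcal A^0$ of $L^p(dt\otimes\mathbb P)$. So there is a unique optimizer $\phi$. Let $N^\circ:=S+g^{-1}(\phi)\in L^q(dt\otimes\mathbb P)$. The first order condition reads
\begin{equation}\label{foc}
\E\int_0^1\psi_uN^\circ_udu=0\quad\mbox{for all progressive }\psi\in L^p(dt\otimes\mathbb P)\mbox{ with }\int_0^1\psi_udu=0.
\end{equation}
Take $\psi=\I_B(\I_I/|I|-\I_{I'}/|I'|)$, with $B\in\F_t$ and intervals $I,I'\subset[t,1]$. We see that
$$N_t:=\E\left[\frac1{|I|}\int_IN^\circ_udu\,\Big|\,\F_t\right]$$
does not depend on $I\subset[t,1]$. Hence $N$ is a martingale, and we choose an RCLL version. Let $I$ shrink to $t$. The Lebesgue differentiation theorem for $L^1(\mathbb P)$-valued functions gives $N_t=N_t^\circ$ a.s., for almost every $t$.

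\noindent\textbf{Step II:} We bound $Y$. Fix $t$, and write $\E^t[f]:=\E[\frac1{1-t}\int_t^1f_udu\,|\,\F_t]$. For $u\ge t$ let
$$y_u:=N_u-S_u-x_t,\qquad d_u:=g(x_t+y_u)-g(x_t).$$
Then $d=\phi-g(x_t)$, so $\int_t^1d_udu=0$. Condition (\ref{foc}) gives $\E^t[dN]=0$, and clearly $\E^t[d\,x_t]=0$. Since $d$ and $y$ have the same sign,
$$\E^t\big[|d||y|\big]=-\E^t[dS]\le\E^t\big[|d|\big].$$
Let $w(x):=(1+|x|)^{q-2}$. The two functions $|g(x\pm1)-g(x)|/w(x)$ are continuous and positive, and they tend to $q-1$ as $|x|\to\infty$. As $g$ is increasing, it follows that $|d|\ge w(x_t)/C$ when $|y|\ge1$, and $|d|\le Cw(x_t)$ when $|y|\le1$. Thus
$$\frac{w(x_t)}C\,\E^t\big[(|y|-1)^+\big]\le\E^t\big[|d|(|y|-1)^+\big]\le\E^t\big[|d|(1-|y|)^+\big]\le Cw(x_t).$$
We conclude that $|Y_t|=|\E^t[y+S]|\le C$. By right continuity this holds for all $t$ simultaneously.

\noindent\textbf{Step III:} The definition of $x$ gives, for almost every $t$,
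$$(1-t)\frac d{dt}g(x_t)=g(x_t)-g(x_t+Y_t-S_t).$$
Since $Y-S$ is bounded, on any interval where $|x|\ge1$ the path $x$ is absolutely continuous and
\begin{equation}\label{ode}
\big|(1-t)\dot x_t-(S_t-Y_t)\big|\le C/|x_t|.
\end{equation}
Here we use Taylor's formula for large $|x_t|$ and compactness otherwise. In particular $|x_t-x_s|\le2+C(\ell(t)-\ell(s))$, which gives the second bound in (\ref{bounds}). The third follows from $|N_0|\le|x_0|+C$ and the Azuma inequality, applied to $N$ at the times where $\ell$ is an integer.
\end{proof}

Next, we express the premium through $N$. Let $\Delta\le1/4$ and set
$$L:=\log(1/\Delta),\qquad\bar N_t:=N_{t\wedge(1-\Delta)},\qquad\delta_t:=\bar N_{t+\Delta}-\bar N_t.$$
Apply (\ref{dual}) to $\phi$ with $U_t=\bar N_t$, and to $\psi\in\mathcal A^\Delta$ with $U_t=\bar N_{t+\Delta}$. Since $\E[\delta_t|\F_t]=0$, we get
\begin{equation}\label{split}
\Pi(\Delta)=\Pi_1+\Pi_2-\Pi_3,
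\end{equation}
with the three nonnegative terms
\begin{gather*}
\Pi_1:=\E\int_0^1D(\bar N_t-S_t,\delta_t)dt,\qquad\Pi_2:=\E\int_{1-\Delta}^1\Theta(\phi_t,\bar N_t-S_t)dt,\\
\Pi_3:=\inf_{\psi\in\mathcal A^\Delta}\E\int_0^1\Theta(\psi_t,\bar N_{t+\Delta}-S_t)dt.
\end{gather*}

For $t<1-\Delta$ we have $\ell((t+\Delta)\wedge(1-\Delta))-\ell(t)\le\log2$, so $|\delta_t|\le C$. For $t\ge1-\Delta$ we have $\delta_t=0$. Let $I_k:=[1-2^{-k},1-2^{-k-1})$, $k\ge0$. Then $\delta$ vanishes on $I_k$ unless $2^{-k}>\Delta$, which leaves at most $CL$ intervals. We claim that for every $k$ and $r\ge0$
\begin{equation}\label{block}
\E\int_{I_k}(1+|\bar N_t|)^r\delta_t^2dt\le C\Delta L^{r/2}.
\end{equation}
Indeed, write $I_k=[s,s')$ and $f(t):=\E[(\bar N_t-\bar N_s)^2|\F_s]$. By (\ref{bounds}),
$$\int_s^{s'}\E[\delta_t^2|\F_s]dt=\int_s^{s'}\big(f(t+\Delta)-f(t)\big)dt\le\Delta f(s'+\Delta)\le C\Delta.$$
Also $1+|\bar N_t|\le C(1+|\bar N_s|)$ on $I_k$, and $\E(1+|\bar N_s|)^r\le CL^{r/2}$. This proves (\ref{block}).

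\subsection{A Two-Valued Price}\label{two}
We now construct a price for which $N$ is explicit. It is the classical telegraph process (see \cite{Kac}), run on a clock which depends on the investor's position.

Let $P$ be a Poisson process with rate one and augmented filtration $(\mathcal G_s)$. With $x_0=g^{-1}(-\Phi_0)$, put
$$\xi_s:=(-1)^{P_s},\qquad X_s:=x_0+\int_0^s\xi_udu,\qquad Q_s:=X_s+\frac{\xi_s}2.$$
Since $dQ_s=-\xi_{s-}(dP_s-ds)$, the process $Q$ is a martingale with jumps of size one and $\langle Q\rangle_s=s$. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK}, $(Q_{ns}/\sqrt n)_{s\ge0}$ converges in law to a Brownian motion. Define
$$\kappa(y,e):=\frac{e\,g'(y)}{g(y)-g(y-e/2)}\quad(y\ne0,\ e=\pm1),\qquad A_s:=\int_0^s\kappa(X_u,\xi_u)du.$$
The function $\kappa$ is positive, continuous off zero, locally integrable in $y$, and tends to $2$ as $|y|\to\infty$. Since $X$ is piecewise linear with slopes $\pm1$, the clock $A$ is finite, continuous and strictly increasing. If $q<2$, then $\kappa$ is bounded away from zero. If $q>2$, then $\kappa$ is bounded, and since $|X_s|\to\infty$ in probability,
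\begin{equation}\label{clock}
\E\,|A_s/s-2|\to0\quad\mbox{as }s\to\infty.
\end{equation}
In both cases $A_\infty=\infty$ a.s. For $t<1$ introduce the finite stopping times $\theta_t:=A^{-1}(\ell(t))$, and set
$$\F_t:=\mathcal G_{\theta_t},\qquad S_t:=\xi_{\theta_t},\qquad x_t:=X_{\theta_t},\qquad N_t:=Q_{\theta_t},\qquad\phi_t:=g(N_t-S_t),$$
with $\F_1:=\mathcal G_\infty$.

We check that these are the processes of Lemma \ref{marg}. As $\kappa$ is bounded away from zero on $|y|\ge1$, we have $|X_s|\le C(1+A_s)$. Hence $Q$ is bounded by $C(1+\ell(t))$ on $[0,\theta_t]$, and $N$ is a martingale. Since $\phi=g(x-S/2)$, the definition of $\kappa$ gives
$$g(x_t)-g(x_0)=\int_0^{\theta_t}\big(g(X_s)-g(X_s-\xi_s/2)\big)dA_s=\int_0^t\frac{g(x_u)-\phi_u}{1-u}du.$$
Therefore $(1-t)g(x_t)=-\Phi_0-\int_0^t\phi_udu$. The left-hand side tends to zero as $t\uparrow1$, and $|\phi_t|^p\le C(1+\ell(t))^q$. So $\phi\in\mathcal A^0$, and $\phi$ is optimal by the last part of Lemma \ref{marg}.

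If $q>2$, then (\ref{clock}) gives $\theta_t/\ell(t)\to1/2$ in probability. Hence $N_t/\sqrt{\ell(t)}$ converges in law to $Z/\sqrt2$, where $Z$ is standard normal. By the Fatou lemma,
\begin{equation}\label{lower}
\liminf_{t\uparrow1}\frac{\E|N_t|^q}{\ell(t)^{q/2}}\ge\gamma_q:=\E\left|\frac Z{\sqrt2}\right|^q=\frac{\Gamma\left(\frac{q+1}2\right)}{\sqrt\pi}.
\end{equation}

\subsection{Concave Impact}
In this subsection $q>2$. First we show that no price improves on (\ref{lower}).

\begin{lem}\label{mom}
Uniformly over all prices, $\E|N_t|^q\le(\gamma_q+o(1))\,\ell(t)^{q/2}$ as $t\uparrow1$.
\end{lem}

\begin{proof}
Fix $K\ge1$. Define $s_k$ by $\ell(s_k)=kK$, and let $\zeta_k:=N_{s_{k+1}}-N_{s_k}$. By (\ref{bounds}), $|\zeta_k|\le b:=C(1+K)$. Also by (\ref{bounds}), there is $R=R(K)$ such that on the event $B_k:=\{|N_{s_k}|\ge R\}$ we have $|x|\ge K$ throughout $[s_k,s_{k+1}]$.

\noindent\textbf{Step I:} On $B_k$ and on this interval, the It\^o formula gives
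$$d(Y^2)=2Y_-dN-2Y\dot x\,dt+d[N].$$
We use (\ref{ode}), the bound $|Y|\le C$ and the inequality $Y(S-Y)\le S^2/4\le1/4$. On $B_k$ we obtain
$$\E[\zeta_k^2|\F_{s_k}]\le C+2\int_{s_k}^{s_{k+1}}\left(\frac14+\frac CK\right)\frac{dt}{1-t}\le\frac K2+C=:\nu,$$
where $C$ does not depend on $K$.

Let $\Sigma'_n:=\sum_{k<n}\I_{B_k}\zeta_k$. On an extension of the space, add to the $k$-th summand an independent symmetric sign multiplied by $(\nu-\I_{B_k}\E[\zeta_k^2|\F_{s_k}])^{1/2}$. By the Jensen inequality this does not decrease the $L^q$ norm of the sum. The new martingale has increments bounded by $b+\sqrt\nu$, with conditional variances exactly $\nu$. Divided by $\sqrt n$, it converges in law to $\sqrt\nu Z$, by the central limit theorem for martingale arrays \cite[Corollary 3.1]{HH}. This holds even if the price and the filtration change with $n$. The Azuma inequality gives uniform integrability of the $q$-th powers. Hence, uniformly over all prices,
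$$\|\Sigma'_n\|_q\le(1+o(1))\sqrt{n\nu}\,\|Z\|_q.$$

\noindent\textbf{Step II:} We show that $\Sigma''_n:=\sum_{k<n}\I_{B_k^c}\zeta_k$ is negligible. Let $h$ be the convex $C^1$ function which equals $y^2$ for $|y|\le R+b$ and is affine on each of the two remaining half-lines. Then
$$h(N_{s_{k+1}})-h(N_{s_k})-h'(N_{s_k})\zeta_k\ge\I_{B_k^c}\zeta_k^2.$$
Summing and taking expectations, we get for fixed $K$
$$\E(\Sigma_n'')^2\le\E h(N_{s_n})\le2(R+b)\E|N_{s_n}|=O(\sqrt n).$$
The Azuma inequality gives $\|\Sigma_n''\|_{2q}=O(\sqrt n)$, so by interpolation $\|\Sigma_n''\|_q=o(\sqrt n)$.

Finally, take $n=\lfloor\ell(t)/K\rfloor$. Then $|N_t-\Sigma'_n-\Sigma''_n|\le C+b$, and so
$$\limsup_{t\uparrow1}\,\sup_S\frac{\|N_t\|_q}{\sqrt{\ell(t)}}\le\left(\frac12+\frac CK\right)^{1/2}\|Z\|_q.$$
Let $K\to\infty$.
\end{proof}

The next lemma identifies the premium, to leading order, for every price.

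\begin{lem}\label{asym}
Uniformly over all prices, $\Pi(\Delta)=\Delta\,\E G(N_{1-\Delta})+o(\Delta L^{q/2})$ as $\Delta\downarrow0$.
\end{lem}

\begin{proof}
We treat the three terms of (\ref{split}) in turn. Note that $(q-2)p=q-p$.

\noindent\textbf{Step I:} By telescoping and (\ref{bounds}),
$$\Pi_0:=\E\int_0^1D(\bar N_t,\delta_t)dt=\int_0^1\big(\E G(\bar N_{t+\Delta})-\E G(\bar N_t)\big)dt=\Delta\,\E G(N_{1-\Delta})+O(\Delta).$$
In particular $\Pi_0\le C\Delta L^{q/2}$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|g'(y-s)-g'(y)|\le\varepsilon g'(y)+C_\varepsilon$ for all $y$ and all $|s|\le1$. Since $D(y,h)=h^2\int_0^1(1-u)g'(y+uh)du$, the estimate (\ref{block}) yields
$$|\Pi_1-\Pi_0|\le\varepsilon\Pi_0+C_\varepsilon\E\int_0^1\delta_t^2dt\le C\varepsilon\Delta L^{q/2}+CC_\varepsilon\Delta L.$$
As $q>2$ and $\varepsilon$ is arbitrary, $\Pi_1=\Delta\,\E G(N_{1-\Delta})+o(\Delta L^{q/2})$.

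\noindent\textbf{Step II:} Let $e_t:=\phi_t-g(\bar N_t-S_t)$. This vanishes before time $1-\Delta$. After that time, (\ref{bounds}) gives
$$|e_t|\le C(1+|N_{1-\Delta}|)^{q-2}\left(1+\log\frac\Delta{1-t}\right)^{q-1}.$$
By (\ref{holder}),
\begin{equation}\label{term}
\Pi_2\le C\,\E\int_0^1|e_t|^pdt\le C\Delta L^{(q-p)/2}=o(\Delta L^{q/2}).
\end{equation}

\noindent\textbf{Step III:} To bound $\Pi_3$ we exhibit a strategy for the informed investor. Let
$$\eta_t:=g'(\bar N_t-S_t)\delta_t,\qquad c_t:=\int_0^t\frac{\eta_s}{1-s}ds,\qquad\psi:=\phi+\eta-c.$$
Thus each additional trade is unwound at a constant rate over the remaining time. The processes $\eta$ and $c$ are bounded and $(\F_{t+\Delta})$-progressive, and $\int_0^1c_tdt=\int_0^1\eta_tdt$. So $\psi\in\mathcal A^\Delta$. We have
$$\psi_t-g(\bar N_{t+\Delta}-S_t)=e_t-c_t-\chi_t,\qquad\chi_t:=g(\bar N_{t+\Delta}-S_t)-g(\bar N_t-S_t)-\eta_t.$$
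By (\ref{holder}) and (\ref{term}), it remains to show that $\E\int_0^1(|\chi_t|^p+|c_t|^p)dt=o(\Delta L^{q/2})$.

If $q\le3$, then $|\chi_t|\le C|\delta_t|^{q-1}$. If $q>3$, then $|\chi_t|\le C(1+|\bar N_t|)^{q-3}\delta_t^2$. Since $\delta$ is bounded, in both cases $|\chi_t|^p\le C(1+|\bar N_t|)^{(q-3)^+p}\delta_t^2$. So (\ref{block}) gives
$$\E\int_0^1|\chi_t|^pdt\le C\Delta L^{1+(q-3)^+p/2}.$$
The exponent equals $1$ for $q\le3$ and $q/2+1-p$ for $q>3$. In both cases it is smaller than $q/2$.

Finally, $\eta_s$ is $\F_{s+\Delta}$-measurable and $\E[\eta_u|\F_u]=0$. Hence $\E[\eta_s\eta_u]=0$ for $|s-u|\ge\Delta$. Together with (\ref{block}) this gives
$$\E c_t^2\le2\Delta\int_0^t\frac{\E\eta_s^2}{(1-s)^2}ds\le C\Delta^2L^{q-2}\sum_{k\ge0:\ 2^{-k}\ge(1-t)\vee\Delta}4^k\le CL^{q-2}\left(\frac\Delta{(1-t)\vee\Delta}\right)^2.$$
Since $1<p<2$, we conclude that $\E\int_0^1|c_t|^pdt\le\int_0^1(\E c_t^2)^{p/2}dt\le C\Delta L^{(q-p)/2}$.
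\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Recall that $\ell(1-\Delta)=L$. Lemmas \ref{mom} and \ref{asym} give
$$\Pi^*(\Delta)\le(\gamma_q/q+o(1))\Delta L^{q/2}.$$
By (\ref{lower}) and Lemma \ref{asym}, the price of Subsection \ref{two} satisfies $\Pi(\Delta)\ge(\gamma_q/q-o(1))\Delta L^{q/2}$. Undoing the normalization completes the proof.
\end{proof}

\subsection{Convex Impact}
In this subsection $q<2$.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
From (\ref{holder}), H\"older's inequality and (\ref{block}),
$$\Pi_1\le C\,\E\int_0^1|\delta_t|^qdt\le C\sum_{k\ge0}|I_k|^{1-q/2}\Delta^{q/2}\le C\Delta^{q/2}.$$
From (\ref{holder}) and (\ref{bounds}), $\Pi_2\le C\,\E\int_{1-\Delta}^1|N_t-N_{1-\Delta}|^qdt\le C\Delta$. So (\ref{split}) gives the upper bound.

For the lower bound, start from the price of Subsection \ref{two} and let $\beta:=\inf\{t:x_t=0\}$. At time $\beta$ the optimal position is zero and $|N_\beta|=1/2$. The process $X$ reaches zero with positive probability. So there is $t_0<1$, independent of $\Delta$, such that $B:=\{\beta\le t_0\}$ has positive probability.

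For $\Delta\le1-t_0$, place $n:=\lfloor(1-t_0)/\Delta\rfloor$ consecutive intervals of length $\Delta$ in $[t_0,1]$, and let $h:=1/(2\lceil\sqrt{2n}\rceil)$. Let $\Upsilon$ be an independent symmetric random walk which starts at zero, makes a step $\pm h$ at the midpoint of each interval, and is stopped at $\pm1/2$. Since $\E\Upsilon_1^2\le nh^2\le1/8$, it makes all $n$ steps with probability at least $1/2$.

Enlarge the filtration by that of $\Upsilon$. On $B$, for $t\ge\beta$, redefine
$$S_t=N_t:=N_\beta+\Upsilon_t,\qquad\phi_t:=0.$$
We still have $|S|\le1$ and $\phi=g(N-S)\in\mathcal A^0$. The new $N$ is a martingale, being the sum of a stopped version of the old one and of $\I_B\Upsilon$. By Lemma \ref{marg}, $\phi$ is optimal for the uninformed investor.

The informed investor follows $\phi$, and on $B$ she makes one round trip in each of the $n$ intervals. At the start of an interval she knows the coming step $w\in\{0,\pm h\}$ of $\Upsilon$. She trades at the rate $g(w/2)$ in the first half and at the rate $-g(w/2)$ in the second half, which earns $\Delta G(w/2)$. Hence
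$$\Pi(\Delta)\ge\tfrac12\,\mathbb P(B)\,n\Delta\,G(h/2)\ge\Delta^{q/2}/C.\qedhere$$
\end{proof}

\begin{remark}\label{last}
If $q>2$ and $S$ is a martingale with $|S|\le1$, then $N=S+x_0$ by Lemma \ref{marg}. This process is bounded, so $\Pi_1\le C\,\E\int_0^1\delta_t^2dt\le C\Delta$ and $\Pi_2\le C\Delta$. Thus the logarithms in Theorem \ref{main}(i)--(ii) come only from prices which are not martingales. In (ii) the single price of Subsection \ref{two}, which does not depend on $\Delta$ and is RCLL on $[0,T)$, attains the limit. In (iii) we have determined only the order; we do not know whether $\Pi^*(\Delta)/\Delta^{q/2}$ converges.
\end{remark}

\end{document}
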